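# THE POLYNOMIAL-TIME RISK FRONTIER OF POPULATION-PRESERVING LOSS CORRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A loss correction that preserves population comparisons can lower the regret of empirical selection, and the best correction in an affine family is statistically learnable. Assuming NP ≠ RP, we determine up to universal constants the worst-case risk that can be guaranteed in polynomial time. Let the base be direct decision loss, let selection use $m$ observations, and suppose that the family contains a correction bounded by $K\ge1$ with risk at most $\varepsilon>0$. For two candidates, the optimal guarantee is $\min\{m^{-1/2},\,K/m+\sqrt{K\varepsilon}\,m^{-1/4}\}$. Linear programs built from a trimmed hinge attain it from polynomially many tasks and evaluation observations. For $M\ge3$ candidates, it is $\min\{1,\sqrt{\log M/m}\}$, the rate of the uncorrected loss, even when a bounded correction has zero regret at every horizon. The lower bounds hold for each fixed $M,m,K,\varepsilon$ as the number of parameters grows, with all task laws given explicitly. They apply to every population-preserving loss, inside or outside the given family.

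## 1 INTRODUCTION

Decision-focused learning judges a training loss by the decisions it produces (Elmachtoub & Grigas, 2022). Anonymous (2026) studies corrections that leave every population comparison unchanged but improve selection from a finite sample. That work offers two ways to fit them. Convex criteria are tractable, but can lose an unbounded factor in one-observation risk. Direct episodic fitting competes with the best member of an affine family, but requires a combinatorial search. Whether efficient risk-consistent fitting extends beyond separable families is left open.

The known obstruction does not settle this question. It concerns convex criteria at horizon one, and its absolute regret vanishes as its ratio grows. A different algorithm might avoid it. Longer horizons might also help, because centered noise averages out.

We give a negative answer and identify the best guarantee that survives. With two candidates, centering makes a convex criterion useful: a hinge criterion that discards tasks with small welfare gaps satisfies a square-root risk bound. Improving that bound by more than a constant factor is NP-hard. For example, if a correction bounded by one has risk $1/m$, the optimal efficient guarantee is of order $m^{-3/4}$, while direct loss guarantees $m^{-1/2}$.

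A third candidate removes this benefit. It becomes NP-hard to improve on the worst-case order of direct loss, even if a zero-regret correction exists. Finally, enlarging the family cannot evade either lower bound. We construct models in which population preservation itself confines every loss to the hard family.

**Relation to prior theory.** The task model, support certificate, and episodic generalization bound come from Anonymous (2026), building on Balcan et al. (2021). Sharma (2026) proves hardness of data-driven configuration for other algorithm families. For halfspaces, the hinge loss loses a factor inversely proportional to the margin (Ben-David et al., 2012), and proper agnostic learning is hard with or without a margin (Guruswami & Raghavendra, 2009; Feldman et al., 2012; Diakonikolas et al., 2019). Our comparator has no margin; a moderate-deviation argument based on centering replaces it. Khot & Moshkovitz (2013) prove a different square-root hardness result for real linear equations.

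Our two-candidate reduction uses smooth label cover (Khot, 2002). Its subspace encoding, Berry–Esseen step, and decoding follow Guruswami et al. (2012) and Briët et al. (2015), and we claim no novelty for that method. The contributions here are the calibration inequality, the centered tasks that match it at every horizon, the change at three candidates, and the extension to all preserving losses.

## 2 Task model and efficient fitting

We use the model of Anonymous (2026). A task $\tau\sim\Pi$ has an observation law $P_\tau$, a descriptor $a$, and a fixed bank of between two and $M$ predictors. An observation $O$ contains a context $X$. Predictor $h$ issues the report $h(X)$ and earns welfare $w(a,h(X),O)\in[0,1]$. A candidate is *harmful* if its expected welfare is below the best in its bank, and *good* otherwise.

A shared loss $S(a,r,O)$ selects the candidate with least average loss on $m$ independent observations, with ties going to the smallest index. Its expected welfare regret is $R_{\tau,m}(S)$, and its risk is $\mathcal R_m(S)=\mathbb E_\tau R_{\tau,m}(S)$. Direct loss is $S_0=-w$.

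The loss $S_0+u$ is *population-preserving* if, on almost every task, $\mathbb E\,u(a,h(X),O)$ is the same for all $h$ in the bank. It is *$K$-bounded* if $|u(a,h(X),O)|\le K$ almost surely for those $h$. It is *support-safe* if each harmful candidate's loss almost surely exceeds a fixed convex combination of its competitors' losses by a positive margin. Support safety gives zero risk at every horizon. We fit families

$$S_\theta=S_0+\sum_{\ell=1}^d\theta_\ell u_\ell,\qquad\theta\in\mathbb R^d,$$

whose members are all population-preserving.

An *episode* supplies a fresh task, $m$ training observations, and $v$ independent evaluation observations. A *finite model* instead lists all task weights, observation laws, banks, welfares, and functions $u_\ell$ as finite rational tables. We call a pair of properties (Yes, No) *NP-hard* if a polynomial-time map sends satisfiable 3CNF formulas to Yes instances and unsatisfiable ones to No instances. Throughout, $c$ and $C$ are positive universal constants whose values may change between occurrences.

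Define

$$
\Gamma=\begin{cases}\min\left\{\dfrac1{\sqrt m},\ \dfrac Km+\dfrac{\sqrt{K\varepsilon}}{m^{1/4}}\right\},&M=2,\\[3mm]
\min\left\{1,\sqrt{\dfrac{\log M}{m}}\right\},&M\ge3.\end{cases}\tag{1}
$$

**Theorem 1 (Polynomial-time frontier).** *Let $M\ge2$ and $m,K\ge1$ be integers, and let $\varepsilon>0$.*

*(i) A polynomial-time learner, given $N$ independent episodes but neither $K$ nor $\varepsilon$, returns $\widehat\theta$ with the following property. If the family has a $K$-bounded member of risk at most $\varepsilon$, then for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal R_m(S_{\widehat\theta})\le C\left(\Gamma+\sqrt{\frac{\log(2m)}v}+\sqrt{\frac{d+K^2\log(2/\delta)}N}\right).\tag{2}
$$

*(ii) For each fixed $M,m,K,\varepsilon$, the following pair is NP-hard on finite models.*

- *Yes: the family has a $K$-bounded member of risk at most $\varepsilon$.*
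- *No: every population-preserving loss has risk at least $c\Gamma$.*

*Thus, unless NP = RP, no randomized polynomial-time algorithm returns, with probability $2/3$ on every Yes model, a population-preserving loss of risk below $c\Gamma$.*

The sampling terms in (2) are $O(\Gamma)$ once $v\ge m^2\log(2m)$ and $N\ge m^2(d+K^2\log(2/\delta))$. Episodes can be simulated from a finite model, so (ii) also covers episodic learners. Without computational limits, direct episodic fitting reaches risk $\varepsilon+o(1)$ as $N$ grows (Anonymous, 2026, Theorem 4).

## 3 Convex construction for two candidates

On a two-candidate task with welfare gap $B>0$, let $Q$ be the harmful candidate's loss minus the good candidate's loss on one observation. Preservation gives $\mathbb EQ=B$, and $K$-boundedness gives $|Q|\le3K$. These two facts bound a hinge expectation in terms of the selection error probability.

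**Theorem 2 (Calibration from centering).** *Let $K\ge1$, $|Q|\le3K$, and $\mathbb EQ=B\in(0,1]$. Let $\overline Q$ average $m$ independent copies, and put $p=\mathbb P(\overline Q<0)$. Then*

$$
\mathbb E(B-10\overline Q)_+\le C\left(\frac Km+\frac{\sqrt{KBp}}{m^{1/4}}+\frac{Kp}{\sqrt m}\right).\tag{3}
$$

**Proof sketch and interpretation.** If the variance is small relative to $B+1/m$, an exponential bound gives the first term. Otherwise the relevant tail is nearly Gaussian, so the average cannot often approach zero without also crossing it. The product $Bp$ is at most the task's regret. The last term lacks the factor $B$, and can therefore greatly overweight tasks with small gaps. This motivates trimming them. Appendix A contains the proofs for this section.

**Trimmed hinge fitting.** In episode $b$, let $\widehat B_b\ge0$ be the gap between the two average evaluation welfares. Let $\widehat Q_b(\theta)$ be the average training loss of the candidate with lower evaluated welfare minus that of the other, ordered arbitrarily on a tie. The episode score $L_b(\theta)$ is $\widehat B_b$ if $S_\theta$ selects the former candidate, and zero otherwise. Write $\widehat L=N^{-1}\sum_bL_b$ and

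$$
F_\beta(\theta)=\frac1N\sum_{b=1}^N\mathbf 1\{\widehat B_b\ge\beta\}\bigl(\widehat B_b-10\widehat Q_b(\theta)\bigr)_+,\qquad\beta>0.\tag{4}
$$

There are at most $N+1$ distinct functions $F_\beta$. Minimizing each over $\mathbb R^d$ is a linear program. The learner collects one minimizer of each, adds $\theta=0$, and returns the member of this list with least $\widehat L$. On rational data, its running time is polynomial in the input length.

**Theorem 3 (Risk of trimmed hinge fitting).** *For $M=2$, this learner satisfies Theorem 1(i).*

## 4 Limits of efficient fitting

We first prove hardness within a given family and then remove that restriction. Call a finite model *separated* if its descriptor and context are constant, each bank consists of constant reports $1,2,\dots$, and different tasks have disjoint supports. Disjointness is obtained by including the task's index in each observation. Appendix B contains the proofs for this section.

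### 4.1 Two candidates

**Theorem 4 (Matching two-candidate bound).** *Fix $M=2$, integers $m,K\ge1$, and $\varepsilon>0$. The following pair is NP-hard on separated models. Yes: some $K$-bounded $S_\theta$ has risk at most $\varepsilon$. No: every $S_\theta$ has risk at least $c\Gamma$.*

For the square-root term, every task has noise of size $s$ and a gap of order $s/\sqrt m$. A hidden correction removes the noise on most tasks and raises it to $K$ on a fraction $s/K$. Its risk is $O(s^2/(K\sqrt m))$. In a No model, every correction leaves noise at least $s$ on a constant fraction of tasks. A second construction, based on events of probability of order $1/m$, gives the term $K/m$.

The restriction $\varepsilon>0$ matters here. In a finite two-candidate model, zero risk is equivalent to one linear inequality per support point of each task with a positive gap. Linear programming decides that case.

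### 4.2 Three or more candidates

**Theorem 5 (Hardness under support safety).** *Fix $M\ge3$ and $m\ge1$. The following pair is NP-hard on separated models in which each task depends on at most two coordinates of $\theta$. Yes: some $1$-bounded $S_\theta$ is support-safe. No: every $S_\theta$ has risk at least $c\min\{1,\sqrt{\log M/m}\}$.*

With two good candidates, a correction can protect a task by making either one noiseless. This choice encodes graph coloring. Families with one coefficient per task can be fitted by threshold sweeps (Anonymous, 2026, Appendix A.3), so hardness begins at the next possible value.

### 4.3 From one family to all preserving losses

In a separated model, a richer family could correct each task individually. The next result prevents this by adding tasks that contribute no regret but impose linear constraints through preservation.

**Theorem 6 (Completion of a family).** *Every separated model can be extended in polynomial time to a finite model with the same $d$ and maximum bank size, with these properties.*

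*(i) Each $S_\theta$ extends to a population-preserving loss with half its original risk at every horizon. The extension is affine in $\theta$ and retains $K$-boundedness and support safety.*

*(ii) Every population-preserving loss of the extended model has the same risk at all horizons as some extended $S_\theta$.*

The same constructions give a computational counterpart of the convex obstruction of Anonymous (2026, Theorem 3), at every horizon.

**Corollary 1 (Hardness of improving direct loss).** *Fix $m\ge1$ and $0<\alpha<1/2$. The following pair is NP-hard on finite two-candidate models with $\mathcal R_m(S_0)>0$. Yes: some $1$-bounded $S_\theta$ has risk at most $\alpha\mathcal R_m(S_0)$. No: every population-preserving loss has risk at least $(1-\alpha)\mathcal R_m(S_0)$.*

## 5 Conclusion

Unless NP = RP, the gap between tractable construction and optimal decision risk cannot be closed by a better fitting algorithm. Up to constants, trimmed hinge fitting has the best worst-case guarantee for two candidates, and direct loss has it for larger banks.

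The lower bounds are worst-case statements with growing $d$. They concern empirical minimization of preserving losses, and do not cover biased losses or other selection rules. Theorem 6 uses a descriptor that does not identify the task, and its extension need not retain two coefficients per task. Sharp constants and the frontier with a small evaluation block remain open.

## A PROOFS FOR CONVEX CONSTRUCTION

Let $W_i$ be candidate $i$'s expected welfare and $\overline W_i$ its training average. If direct loss selects $\widehat i$ and $i^\star$ is a fixed good candidate, the regret is at most $(W_{i^\star}-\overline W_{i^\star})+(\overline W_{\widehat i}-W_{\widehat i})$. The first term has mean zero. Hoeffding's lemma bounds the expected maximum of the second over the bank, giving

$$
\mathcal R_m(S_0)\le\min\{1,\sqrt{\log M/(2m)}\}.\tag{5}
$$

### A.1 Calibration

*Proof of Theorem 2.* Replacing $Q$ by $Q/K$ reduces the claim to $K=1$. Put $U=B-Q$, so that $\mathbb EU=0$, $|U|\le4$, and $\sigma^2=\operatorname{Var}U\le9$. Let $\psi(\lambda)=\log\mathbb Ee^{\lambda U}$ and $\lambda_0=\log(1.1)/8$.

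For $0\le\lambda\le\lambda_0$, the tilted density $e^{\lambda U-\psi(\lambda)}$ lies in $[1/1.1,1.1]$. Variance is the least mean squared distance to a constant, so $\sigma^2/1.1\le\psi''(\lambda)\le1.1\sigma^2$. Integration gives

$$
\psi'(\lambda)\ge\frac{\sigma^2\lambda}{1.1},\qquad\frac{\sigma^2\lambda^2}{2.2}\le\psi(\lambda)\le0.55\sigma^2\lambda^2.\tag{6}
$$

Write $H=\mathbb E(B-10\overline Q)_+=10\,\mathbb E(\overline U-0.9B)_+$. Since $x_+\le e^{m\lambda x}/(m\lambda)$,

$$
H\le\frac{10}{m\lambda}\exp\{m(0.55\sigma^2\lambda^2-0.9B\lambda)\},\qquad0<\lambda\le\lambda_0.\tag{7}
$$

Fix a sufficiently large universal constant $A\ge1.1/\lambda_0$.

**Small variance.** If $\sigma^2\le A(B+1/m)$, take $\lambda=1/A$ in (7). The exponent is at most $0.55/A$, so $H\le C/m$.

**Large variance.** Suppose $\sigma^2>A(B+1/m)$, and put $y=B\sqrt m/\sigma$. We bound $p$ from below by Cramér's change of measure (Dembo & Zeitouni, 1998). By (6), some $0<\lambda\le1.1B/\sigma^2\le\lambda_0$ satisfies $\psi'(\lambda)=B$.

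Under the tilted product law $\mathbb P_\lambda$, the sum $T=\sum_j(U_j-B)=-m\overline Q$ is centered, and its summands are bounded by three. Its standard deviation $s$ satisfies

$$A/1.1\le s^2\le1.1\,m\sigma^2.$$

For large enough $A$, the Berry–Esseen theorem gives $\mathbb P_\lambda(0<T\le s)\ge1/4$. Also $\lambda s\le1.2y$, and (6) gives $m(\lambda B-\psi(\lambda))\le0.55y^2$. Therefore

$$
p=e^{-m(\lambda B-\psi(\lambda))}\,\mathbb E_\lambda\bigl[e^{-\lambda T}\mathbf 1\{T>0\}\bigr]\ge\tfrac14e^{-0.55y^2-1.2y}\ge ce^{-0.7y^2}.\tag{8}
$$

If $y\le1$, then $p\ge c$, and $H\le10\,\mathbb E|\overline U|\le30/\sqrt m\le Cp/\sqrt m$.

If $y>1$, take $\lambda=0.8B/\sigma^2$ in (7). Together with (8), this gives

$$
H\le\frac{12.5\,\sigma}{y\sqrt m}e^{-0.368y^2}\le C\sigma\sqrt{p/m}.
$$

Here $\sigma\le3$ and $\sigma<B\sqrt m$, so $\sigma^2\le3B\sqrt m$. Hence $H\le C\sqrt{Bp}\,m^{-1/4}$. □

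### A.2 Learning from episodes

*Proof of Theorem 3.* We use the two-candidate case of Anonymous (2026, Theorem 4 and equation (14)). There is a number $\kappa_v\ge0$, independent of $\theta$, such that with probability at least $1-\delta/2$,

$$
\sup_{\theta\in\mathbb R^d}|\widehat L(\theta)-\mathcal R_m(S_\theta)-\kappa_v|\le e_N:=C\sqrt{\frac{d+\log(2/\delta)}N}.\tag{9}
$$

A positive episode score requires $\widehat Q_b(\theta)\le0$, and the hinge is then at least $\widehat B_b$. Each trimmed episode has score below $\beta$. Thus

$$
\widehat L(\theta)\le\beta+F_\beta(\theta)\qquad\text{for all }\theta,\beta.\tag{10}
$$

Let $S_{\theta^\star}$ be $K$-bounded with risk at most $\varepsilon$, and set

$$\beta=\sqrt{K\varepsilon}\,m^{-1/4}+\sqrt{8\log(2m)/v}.$$

Condition on a task with gap $B$, and write $r=R_{\tau,m}(S_{\theta^\star})$. Its summand in (4) at $\theta^\star$ lies in $[0,31K]$. By Hoeffding's inequality, the evaluated welfare difference has error above $\beta/2$ with probability at most $2e^{-v\beta^2/8}\le1/m$.

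Outside that event, $\widehat B_b\ge\beta$ implies that the candidates are correctly ordered, that $B\ge\beta/2$, and that $\widehat B_b\le B+\beta/2$. When $B\ge\beta/2$, Theorem 2 applies with $Bp\le r$ and $p\le2r/\beta$. On every task, the expected summand is therefore at most

$$
\frac{31K}m+\frac\beta2+C\left(\frac Km+\frac{\sqrt{Kr}}{m^{1/4}}+\frac{Kr}{\beta\sqrt m}\right).
$$

Average over tasks, using $\mathbb Er\le\varepsilon$, Jensen's inequality, and $K\varepsilon/\sqrt m\le\beta^2$. This gives $\mathbb EF_\beta(\theta^\star)\le C(K/m+\beta)$. By Hoeffding's inequality, with probability at least $1-\delta/2$,

$$
F_\beta(\theta^\star)\le C(K/m+\beta)+31K\sqrt{\log(2/\delta)/(2N)}.
$$

The learner's list contains a minimizer of $F_\beta$. Equations (9) and (10) yield

$$\mathcal R_m(S_{\widehat\theta})\le\widehat L(\widehat\theta)+e_N\le\beta+F_\beta(\theta^\star)+e_N.$$

The list also contains zero, so (5) and (9) give $\mathcal R_m(S_{\widehat\theta})\le m^{-1/2}+2e_N$. Taking the smaller bound proves (2). □

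## B PROOFS OF THE LOWER BOUNDS

Below, $\xi,\xi_1,\xi_2,\dots$ are independent uniform signs, and bars denote averages over $m$ observations. Since $\mathbb E\overline\xi^{\,4}\le3/m^2$, the Paley–Zygmund inequality and symmetry give

$$
\mathbb P\Bigl(\overline\xi\ge\tfrac1{2\sqrt m}\Bigr)=\mathbb P\Bigl(\overline\xi\le-\tfrac1{2\sqrt m}\Bigr)\ge\tfrac3{32}\qquad(m\ge1).\tag{11}
$$

### B.1 A hard distribution of linear forms

A label-cover instance is a regular graph $(V,E)$ with a map $\pi_{e\nu}:[n]\to[k]$ for each endpoint $\nu$ of each edge $e$. A labeling $V\to[n]$ satisfies an edge if its endpoints' labels have the same image.

We use the following result of Guruswami et al. (2012), as stated by Briët et al. (2015, Theorem 2.1). For all $\zeta,\gamma>0$, there are integers $n,k$, and an integer $t$ depending only on $\zeta$, for which the following pair is NP-hard. Yes: some labeling satisfies all edges. No: every labeling satisfies less than a $\zeta$ fraction. The instances have three further properties.

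- For each vertex $\nu$ and labels $i\ne j$, at most a $\gamma$ fraction of incident edges have $\pi_{e\nu}(i)=\pi_{e\nu}(j)$.
- Every preimage $\pi_{e\nu}^{-1}(j)$ has size at most $t$.
- Every set of $\delta|V|$ vertices induces at least $\delta^2|E|/2$ edges.

**Lemma 1.** *Fix rationals $0<\eta\le1/2$ and $0<\delta\le1/8$. For an explicit finite rational distribution over rational linear forms $z$ on $\mathbb R^d$, the following pair is NP-hard.*

- *Yes: for some $\theta^\star$, the value $z(\theta^\star)$ is $\eta$ with probability $1-\eta$ and $\eta-1$ with probability $\eta$.*
- *No: for every $\theta$, both $\mathbb P(z(\theta)\le0)\ge1/4$ and $\mathbb P(|z(\theta)-\eta|<\delta\eta)\le4\delta$.*

*Proof.* Choose, in this order,

$$
\rho=\delta\sqrt{\eta(1-\eta)},\quad\zeta=\delta^2\rho^4/64,\quad t=t(\zeta),\quad J=64t^2/\rho^2,\quad\gamma=\delta^2/(4J^2).
$$

Consider the linear space of tuples $(x_\nu)_{\nu\in V}$, with $x_\nu\in\mathbb R^n$, that satisfy

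$$
\sum_{i\in\pi_{e\nu}^{-1}(j)}x_{\nu,i}=\sum_{i\in\pi_{e\nu'}^{-1}(j)}x_{\nu',i}\qquad(e=\{\nu,\nu'\},\ j\in[k]).\tag{12}
$$

Gaussian elimination gives a rational linear parametrization by $\theta\in\mathbb R^d$. Draw $\nu$ uniformly and independent Bernoulli$(\eta)$ variables $y_1,\dots,y_n$, and set

$$z(\theta)=\sum_ix_{\nu,i}(\eta-y_i).$$

There are at most $|V|2^n$ forms, and $n$ is constant. If a labeling satisfies all edges, the corresponding coordinate vectors satisfy (12) and give the Yes property.

Now take a No instance and fix $\theta$. Call $\nu$ *peaked* if $\mu_\nu:=\|x_\nu\|_\infty>\rho\|x_\nu\|_2$. We claim that less than a $\delta$ fraction of vertices are peaked. Suppose otherwise, and for peaked $\nu$ put

$$
A_\nu=\{i:|x_{\nu,i}|\ge\mu_\nu/(8t)\},\qquad A'_\nu=\{i:|x_{\nu,i}|\ge\mu_\nu/2\}.
$$

Then $|A_\nu|\le J$ and $1\le|A'_\nu|\le4/\rho^2$. At most a $\gamma J^2/2=\delta^2/8$ fraction of the edges at $\nu$ have $\pi_{e\nu}$ noninjective on $A_\nu$. These account for at most $\delta^2|E|/4$ edges in total. Hence at least $\delta^2|E|/4$ edges join peaked vertices and have both maps injective on these sets.

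On such an edge, let $\bar x\in\mathbb R^k$ be the common vector in (12), and let $j$ maximize $|\bar x_j|$. Each coordinate of $\bar x$ consists of at most one entry indexed by $A_\nu$, plus a remainder of magnitude at most $\mu_\nu/8$. Considering the image of a largest entry shows that $|\bar x_j|\ge7\mu_\nu/8$. So $\pi_{e\nu}^{-1}(j)$ contains the index of an entry of magnitude at least $3\mu_\nu/4$, which lies in $A'_\nu$. The same $j$ works at the other endpoint.

Independent uniform labels from the sets $A'_\nu$ thus satisfy each such edge with probability at least $\rho^4/16$. Some labeling satisfies at least a $\delta^2\rho^4/64=\zeta$ fraction of edges, a contradiction.

Condition on a vertex that is not peaked. If $x_\nu=0$, then $z(\theta)=0$. Otherwise, the Berry–Esseen theorem places its distribution function uniformly within $\rho/\sqrt{\eta(1-\eta)}=\delta$ of that of a centered Gaussian. Consequently,

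$$\mathbb P(z(\theta)\le0)\ge(1-\delta)(1/2-\delta)\ge1/4.$$

Every centered Gaussian has density at most $1/(4x)$ at $x>0$. It therefore gives mass at most $\delta$ to $((1-\delta)\eta,(1+\delta)\eta)$. Gaussian approximation adds at most $2\delta$, and peaked vertices add at most $\delta$. This proves the second bound. □

### B.2 Two-candidate constructions

*Proof of Theorem 4.* We specify a task by a comparison $Q_\theta$ that is affine in the parameters, has constant mean $B>0$, and satisfies $|Q_0|\le1$. The harmful candidate is listed first and has loss $(-1+Q_\theta)/2$. The good candidate has loss $(-1-Q_\theta)/2$.

The negatives of the losses at zero are welfares in $[0,1]$ with gap $B$. The corrections are centered and have magnitude $|Q_\theta-Q_0|/2$. The harmful candidate is selected exactly when $\overline Q_\theta\le0$.

Both constructions use Lemma 1 with $\delta=1/8$. Each form $z$ becomes a task, weighted by its probability.

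**The square-root term.** Put $s_0=\min\{1/2,\sqrt{K\varepsilon}\,m^{1/4}\}$. Choose rationals $s\in[s_0/2,s_0]$ and $B\in[s/(4\sqrt m),s/(2\sqrt m)]$. Set $\eta=s/K$ and

$$
Q_\theta=B+(s-Kz(\theta))\,\xi.\tag{13}
$$

In the Yes case, $S_{\theta^\star}$ is $K$-bounded, and $Q_{\theta^\star}=B$ on tasks of total weight $1-\eta$. Its risk is at most $\eta B\le s^2/(2K\sqrt m)\le\varepsilon$.

In the No case, for every $\theta$, the coefficient of $\xi$ is at least $s$ on tasks of total weight at least $1/4$. By (11), each of these selects the harmful candidate with probability at least $3/32$. Thus

$$
\mathcal R_m(S_\theta)\ge\frac{3B}{128}\ge c\min\{m^{-1/2},\sqrt{K\varepsilon}\,m^{-1/4}\}.\tag{14}
$$

**The term $K/m$.** Put $q=1/(4m)$, $K'=\min\{K,\lfloor\sqrt m\rfloor\}$, and $B=K'q\le1/(4\sqrt m)$. Choose a positive rational $\eta\le\min\{\varepsilon,1/2\}$. Let $Y$ be Bernoulli$(q)$ and independent of $\xi$. With one additional parameter $t$, define

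$$
Q_{\theta,t}=(1-t)(B+\xi/2)+tK'Y+z(\theta)(q-Y)/2.
$$

Its mean is always $B$, and $|Q_{0,0}|\le3/4$.

In the Yes case, take $(\theta^\star,1)$. Then $|Q_{\theta^\star,1}-Q_{0,0}|\le K'+1\le2K$, so the loss is $K$-bounded. When $z(\theta^\star)=\eta$, the comparison is positive for both values of $Y$. The risk is at most $\eta B\le\varepsilon$.

In the No case, fix $(\theta,t)$ and a task with $z(\theta)\le0$. With probability at least $3/4$, all $m$ values of $Y$ vanish. Then

$$\overline Q_{\theta,t}\le(1-t)(B+\overline\xi/2).$$

The right side is nonpositive if $t\le1$ and $\overline\xi\le-1/(2\sqrt m)$, or if $t>1$ and $\overline\xi\ge0$. Independence and (11) give

$$
\mathcal R_m(S_{\theta,t})\ge\frac14\cdot\frac34\cdot\frac3{32}\,B\ge c\min\{m^{-1/2},K/m\}.\tag{15}
$$

The two minima in (14) and (15) sum to at least $\Gamma$. Use the construction with the larger one. □

### B.3 Larger banks

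*Proof of Theorem 5.* Petrank (1994) gives a universal $\alpha_0>0$ for which the following pair of graph properties is NP-hard. Yes: the graph is 3-colorable. No: every 3-coloring leaves at least an $\alpha_0$ fraction of edges monochromatic.

**Coloring as linear forms.** Introduce parameters $\theta_\nu,\phi_\nu$ for each vertex and $\chi_e$ for each edge. Orient each edge $e=(\nu,\nu')$, and associate with it the six forms

$$
\phi_\nu,\quad\theta_\nu-\phi_\nu,\quad\phi_{\nu'},\quad\theta_{\nu'}-\phi_{\nu'},\quad(\theta_\nu-\chi_e)/3,\quad\theta_{\nu'}-\chi_e.
$$

Each involves at most two parameters. Given a proper coloring $\theta_\nu\in\{-2,0,2\}$, choose $\phi_\nu\in\{-1,1\}$ at distance one from $\theta_\nu$. Set $\chi_e=\theta_\nu-3\operatorname{sign}(\theta_\nu-\theta_{\nu'})$. Every form then takes a value in $\{-1,1\}$.

Conversely, call a form with value $x$ *violated* if $\bigl||x|-1\bigr|\ge1/10$. For arbitrary parameters, color each vertex by a point of $\{-2,0,2\}$ nearest to $\theta_\nu$. If none of an edge's forms is violated, both endpoints are within $0.2$ of their colors and $|\theta_\nu-\theta_{\nu'}|>2.7-1.1$. Their colors therefore differ. In the No case, at least an $\alpha_0/6$ fraction of all forms is violated.

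We turn each form into an equally weighted task. It suffices to make that task $1$-bounded and support-safe when $x=\pm1$, with regret at least $c\Gamma$ when the form is violated. We display losses with a common constant $-1/2$ omitted. Welfare is $1/2$ minus the displayed loss at $x=0$, and lies in $[0,1]$. All corrections are centered.

**Banks with $3\le M<8$.** Choose a rational $B\in[1/(200\sqrt m),1/(100\sqrt m)]$, and use the three losses

$$(1-x)\xi_1/4,\qquad(1+x)\xi_2/4,\qquad B.$$

The third candidate is harmful, with gap $B$. At $x=\pm1$, the corrections are bounded by $1/4$, and one good candidate has constant loss zero. This gives support safety.

If the form is violated, both $|1-x|$ and $|1+x|$ are at least $1/10$. By (11), with probability at least $(3/32)^2$, both good candidates have average loss at least $1/(80\sqrt m)>B$. The regret is at least $c/\sqrt m$, as required for these $M$.

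**Banks with $M\ge8$.** Set

$$n=\lfloor M/8\rfloor,\qquad k=\min\{m,1+\lfloor\log_{11}n\rfloor\},\qquad g=\sqrt{k/(8m)},$$

so that $g\ge c\Gamma$. Choose a rational $B\in[g/200,g/100]$. For each $j\in[n]$, include four good and four harmful candidates, with respective losses

$$
\pm(1+x)\xi_j/8,\quad\pm(1-x)\xi_j/8\qquad\text{and}\qquad B\pm\xi_j/4,\quad B\pm x\xi_j/4.
$$

At $x=\pm1$, the corrections are bounded by $1/4$. Each harmful loss then equals a fixed good loss plus $B$, which gives support safety.

For general $x$, put $\Xi=\max_j|\overline\xi_j|$. The least harmful average minus the least good average is

$$
B-\frac{\max\{1,|x|\}}4\,\Xi+\frac{1+|x|}8\,\Xi=B-\frac{\bigl||x|-1\bigr|}8\,\Xi.
$$

This is negative when the form is violated and $\Xi\ge g$.

To bound that probability, split the observations into $k$ blocks of size at least $m/(2k)$. Applying (11) to each block gives

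$$\mathbb P(\overline\xi_j\ge g)\ge(3/32)^k\ge11^{-k}\ge1/(11n).$$

Independence across $j$ yields $\mathbb P(\Xi\ge g)\ge1-e^{-1/11}$. A violated form therefore has regret at least $c\Gamma$. □

### B.4 Enforcing the family through preservation

*Proof of Theorem 6.* Let $I$ consist of the pairs $i=(o,r)$, where $o$ is an original observation and $r\ge2$ is a report in its task's bank. For a function $u$ of reports and observations, define the contrast

$$\Delta u(i)=u(r,o)-u(1,o).$$

On the original tasks, selection depends on a correction only through these contrasts. Put $\omega=\Delta w\in[-1,1]^I$ and $\mathcal V=\operatorname{span}\{\Delta u_1,\dots,\Delta u_d\}\subseteq\mathbb R^I$.

Add observations $i^+,i^-$ for each $i\in I$, and two more observations $\star^+,\star^-$. All share one new context, in which only reports 1 and 2 are issued. For a new observation $o'$, write $\Delta u(o')=u(2,o')-u(1,o')$. Choose welfares in $[0,1]$ with

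$$\Delta w(i^\pm)=\pm\omega_i,\qquad\Delta w(\star^\pm)=\pm1.$$

Let $f_r$ report $r$ in the original context and 2 in the new context. Every new task has the same descriptor as before. Its bank consists of the constant report 1 and $f_r$, with $r=2$ unless specified. Add the following tasks.

1. For each $i=(o,r)$, add the uniform law on $\{o,i^-\}$ with predictor $f_r$, and the uniform law on $\{i^+,i^-\}$.
2. Add the point masses at $\star^+$ and $\star^-$.
3. For each vector $y$ in a rational basis of $\mathcal V^\perp$, add a law with masses proportional to $|y_i|$ at $i^{\operatorname{sign}y_i}$ and to $|\langle y,\omega\rangle|$ at $\star^{-\operatorname{sign}\langle y,\omega\rangle}$. Omit zero masses.

Halve the original weights, and spread the remaining half equally over the new tasks. This takes polynomial time.

For a correction $u$, preservation on the first group is equivalent to $\Delta u(i^\pm)=\pm\Delta u(i)$ for all $i$. On the second group, it is equivalent to $\Delta u(\star^\pm)=0$. Given these identities, preservation on the third group says that $\sum_iy_i\Delta u(i)=0$ for every basis vector $y$. Equivalently, the original contrasts of $u$ lie in $\mathcal V$.

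Tasks in the first and third groups have zero welfare gap by construction. In the second group, every preserving loss favors the good candidate by margin one. Thus the new tasks are support-safe, and contribute no regret, under every preserving loss.

Extend each $u_\ell$ by zero on $\star^\pm$ and by

$$u_\ell(2,i^\pm)=-u_\ell(1,i^\pm)=\pm\Delta u_\ell(i)/2.$$

These extensions satisfy all the constraints above, and the extension of a $K$-bounded member remains $K$-bounded. This proves (i).

Any preserving loss has the same original contrasts as some $S_\theta$. It makes the same selections on the original tasks, and neither loss incurs regret on the new ones. This proves (ii). □

### B.5 The frontier and the comparison with direct loss

*Proof of Theorem 1.* For (i), use Theorem 3 when $M=2$. When $M\ge3$, return zero and apply (5). For (ii), apply Theorem 6 to the models of Theorems 4 and 5.

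Suppose an algorithm as in the last assertion existed. Run it, with its polynomial time limit, on the model produced from a formula. Since $m$ is fixed, we can check preservation and compute the risk of its output table exactly in polynomial time by enumerating samples. Accept only if the output is preserving and has risk below $c\Gamma$. This accepts satisfiable formulas with probability at least $2/3$ and never accepts an unsatisfiable one. Hence NP = RP. □

*Proof of Corollary 1.* Apply Lemma 1 with positive rationals $\eta=\delta\le\alpha/8$. Use the tasks (13) with $K=1$ and $s=\eta$, now taking $B=\delta\eta/m$. Let $p_m=\mathbb P(\overline\xi<0)>0$.

A nonzero value of $\overline\xi$ has magnitude at least $1/m$. If $|\eta-z(\theta)|\ge\delta\eta$, the harmful candidate is therefore selected exactly when $(\eta-z(\theta))\overline\xi<0$. Such a task has regret $Bp_m$. In particular, $\mathcal R_m(S_0)=Bp_m$.

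In the Yes case, $\eta-z(\theta^\star)$ is one with probability $\eta$ and zero otherwise. The $1$-bounded loss $S_{\theta^\star}$ has risk $\eta Bp_m\le\alpha\mathcal R_m(S_0)$.

In the No case, every $S_\theta$ has risk at least $(1-4\delta)Bp_m\ge(1-\alpha)\mathcal R_m(S_0)$. Theorem 6 halves all these risks and extends the lower bound to every population-preserving loss. □
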